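# Asymptotic Analysis of Reversible Run-Length Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A code is fix-free, or reversible, if no codeword is a prefix or a suffix of another. Let $P(p)$ and $F(p)$ be the optimal expected lengths of binary prefix-free and fix-free codes for a run length $K$ with $\Pr[K=k]=p(1-p)^k$ for $k\ge0$. Zaman and Pippenger have analyzed $P(p)$ for small $p$. We find the price of reversibility: as $p\to0$,
$$F(p)=P(p)+\frac{g(z)}{z}+O\left(\frac{\log z}{z^2}\right),\qquad z=\log_2\frac1p+\log_2\log2.$$
Here $g$ is an explicit function of period $1$ that vanishes only at the integers and has maximum $0.5084\ldots$. The lower bound comes from a strengthening of Kraft's inequality for binary fix-free codes. We also show that this inequality is asymptotically sharp for every limiting distribution of lengths, when the lengths tend to infinity while remaining within a bounded distance of each other.

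## 1. Introduction

In 2015, Zaman and Pippenger [Z] (using the codes of Golomb [G5], as optimized by Gallager and Van Voorhis [G1]) analyzed the least expected length $P(p)$ of a binary prefix-free code for a run length $K$ with distribution
$$\Pr[K=k]=p(1-p)^k,\qquad k\ge0.$$
With $z=\log_2(1/p)+\log_2\log2$, their result is
$$P(p)=z+2+f(z)+O(p),\qquad f(z)=4\cdot2^{-2^{1-\{z\}}}-\{z\}-1.\tag{1.1}$$
(Throughout, codes are binary, $\log$ is the natural logarithm, $\{t\}$ is the fractional part of $t$, and $\|t\|$ is the distance from $t$ to the nearest integer.)

A stream of such codewords can be parsed from its beginning. To parse it word by word from its end as well, for example to recover the data that follow a transmission error (see Takishima, Wada and Murakami [T]), one needs a *fix-free* code, in which no codeword is a prefix or a suffix of another. Let $F(p)$ be the infimum of the expected lengths of fix-free codes for $K$. We ask what becomes of (1.1) when $P(p)$ is replaced by $F(p)$.

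Wen and Villasenor [W] gave fix-free codes with the same lengths as the Golomb codes whose modulus is a power of $2$. The best of their codes, however, exceeds $P(p)$ by an amount that approaches $0.0901\ldots$ along a sequence of $p$ tending to $0$. The general existence theorems also lose a constant, because they require the Kraft sum to be at most $1/2$ (Ahlswede, Balkenhol and Khachatrian [A]) or $5/8$ (Yekhanin [Y]). The same would be true of the value $3/4$ conjectured in [A] (see Gao and Shan [G3] for recent work).

In Section 4, we shall prove that
$$F(p)=z+2+f(z)+\frac{g(z)}{z}+O\left(\frac{\log z}{z^2}\right)\tag{1.2}$$
as $p\to0$. The coefficient is
$$g(z)=4xe^{-x}\,\psi\bigl(2^{\{z\}}\bigr),\qquad x=2^{1-\{z\}}\log2,$$
where
$$\psi(t)=-(1-\|t\|)\log(1-\|t\|).$$
The function $g$ is continuous, has period $1$, and is positive except at the integers. Its maximum is $2^{5/3}(\log2)^2/3=0.5084\ldots$, reached at $\{z\}=\log_2(3/2)=0.5849\ldots$. Thus the price of reversibility tends to zero, but in general only as fast as $1/\log(1/p)$.

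The obstruction is one of integrality. For a finite fix-free code $X$ with Kraft sum $1$, the number $\sum_{w\in X}|w|2^{-|w|}$ is an integer (see Gilbert and Moore [G4], Schützenberger [S1] and [B, Chapter 6]). For the Golomb code with modulus $2^l+h$, where $0\le h<2^l$, this number is $l+2+h/2^l$. We need to know how much of the Kraft sum must be given up to escape integrality. For a fix-free set $X$ of nonempty words, finite or infinite, put
$$\varepsilon_j=1-\sum_{w\in X,\ |w|\le j}2^{-|w|}.$$
In Section 3, we shall prove that for every $n\ge1$,
$$\varepsilon_{n+1}\ge\psi_n(\varepsilon_0+\varepsilon_1+\cdots+\varepsilon_n),\tag{1.3}$$
where
$$\psi_n(t)=(1-\|t\|)-(1-\|t\|)^{1+1/n}.$$
Kraft's inequality says only that $\varepsilon_{n+1}\ge0$, and the integrality theorem is the case $\varepsilon_{n+1}=0$ of (1.3).

In Section 5, we shall show that for long codewords of nearly equal lengths there is asymptotically no other obstruction. Fix a probability distribution $\nu$, with mean $\theta$, on a finite interval $I$ of integers. Consider sequences of fix-free codes $X_l$, with all lengths in $l+I$, for which the words of length $l+i$ contribute $\nu_i+o(1)$ to the Kraft sum as $l\to\infty$. Then every such sequence satisfies
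$$\sum_{w\in X_l}2^{-|w|}\le1-\frac{\psi(\theta)+o(1)}{l},\tag{1.4}$$
and some such sequence attains equality. The loss therefore depends on $\nu$ only through the fractional part of its mean.

## 2. Boundaries of Sets of Words

Let $\xi_1,\xi_2,\ldots$ be independent unbiased bits, and let $W_t=\xi_{t+1}\cdots\xi_{t+n}$. For $A\subseteq\{0,1\}^n$, call $|A|/2^n$ the *density* of $A$, and define its *boundary* by
$$\partial(A)=\Pr[W_0\notin A,\ W_1\in A].$$
Since $W_0$ and $W_1$ have the same distribution, a set and its complement have the same boundary.

We need a lower and an upper bound for this quantity, which is a normalized edge boundary in the de Bruijn graph. These bounds are tools for which we claim no novelty, and we include proofs for completeness.

The lower bound is that every $A$ of density $\alpha$ satisfies
$$\partial(A)\ge\psi_n(\alpha).\tag{2.1}$$
(For $n=2$, see Gandolfi, Keane and de Valk [G2]. The induction below is the one used for the Lovász local lemma; see Shearer [S2].)

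We may assume $0<\alpha<1$. Put $\beta=\max(\alpha,1-\alpha)$, and suppose that $\partial(A)<\beta(1-\beta^{1/n})$. By continuity there is a $y$ with $\beta^{1/n}<y<1$ and $\partial(A)\le y^n(1-y)$. Let $U_t$ be the event that $W_{t-1}\notin A$ and $W_t\in A$. Let $a_t$ be the probability that none of $U_1,\ldots,U_t$ occurs, with $a_t=1$ for $t\le0$. The event $U_t$ involves none of the bits that determine $U_1,\ldots,U_{t-n-1}$, so
$$a_t\ge a_{t-1}-\partial(A)\,a_{t-n-1}.$$
If $a_s\ge ya_{s-1}$ for all $s<t$, then $a_{t-n-1}\le y^{-n}a_{t-1}$, and hence $a_t\ge ya_{t-1}$. By induction, $a_t\ge y^t$ for $t\ge0$.

On the other hand, if none of $U_1,\ldots,U_{kn}$ occurs, then the indicators of membership in $A$ of the independent words $W_0,W_n,\ldots,W_{kn}$ form a nonincreasing sequence. There are $k+2$ such sequences, each of probability at most $\beta^{k+1}$. Thus $y^{kn}\le(k+2)\beta^{k+1}$ for all $k$. This contradicts $y^n>\beta$ and proves (2.1).

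The upper bound is that, uniformly for $0\le\alpha\le1$, there is a set $A\subseteq\{0,1\}^n$ with
$$\frac{|A|}{2^n}=\alpha+O\left(\frac1n\right),\qquad \partial(A)\le\frac{\psi(\alpha)}n+O\left(\frac{\log n}{n^2}\right).\tag{2.2}$$
We use the method of required substrings, by which Feldmann, Monien, Mysliwietz and Tschöke [F] bisected de Bruijn graphs.

Take $n$ large, and set $r=\lfloor\log_2n\rfloor-3$ and $k=2r+1$. A *marker* is a word $0^r1v1$ with $|v|=r-1$, so it has length $k$. Distinct occurrences of markers cannot overlap, because a marker ends in $1$ and contains $0^r$ only at its beginning.

Select some of the markers, and let $\rho$ be $2^{-k}$ times their number. Let $b_j$ be the probability that $j$ random bits contain no selected marker. Since occurrences cannot overlap,
$$b_{j-1}-b_j=\rho\,b_{j-k}\qquad(j\ge k).$$
From $b_{j-k}\ge b_{j-1}$ we obtain $b_n\le e^{-\rho(n-k+1)}$.

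If no marker is selected, then $b_n=1$. If all are selected, then $2/n\le\rho\le4/n$, and so $b_n\le1/2$. Selecting one more marker changes $b_n$ by at most $n2^{-k}=O(1/n)$. We can therefore arrange that $b_n=\max(\alpha,1-\alpha)+O(1/n)$. The set of words of length $n$ containing no selected marker then has boundary
$$b_n-b_{n+1}=\rho\,b_{n+1-k}\le\rho\,(b_n+k\rho)\le\frac{-b_n\log b_n}{n-k+1}+O\left(\frac{k}{n^2}\right).$$
Either this set or its complement satisfies (2.2).

We shall also use some elementary properties of $\psi_n$ and $\psi$. Both are even and have period $1$. On $[0,1/2]$, the function $\psi_n$ is concave, vanishes at $0$, and is nondecreasing (because $(1+1/n)^n\ge2$). Together with $\|s+t\|\le\|s\|+\|t\|$, these facts give
$$\psi_n(s+t)\le\psi_n(s)+\psi_n(t)\tag{2.3}$$
for all real $s$ and $t$. We also have
$$\psi_n(t)=\frac{\psi(t)}n+O\left(\frac1{n^2}\right),\qquad|\psi(s)-\psi(t)|\le|s-t|,\tag{2.4}$$
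where the first estimate is uniform in $t$.

## 3. An Inequality for Fix-Free Codes

We now prove (1.3). Since $X$ is fix-free, a word has at most one prefix and at most one suffix in $X$. In particular, $\varepsilon_j$ is the probability that a random word of length $j$ has no prefix in $X$.

Let $C(w)$ be the number of occurrences of codewords as blocks of consecutive letters in $w$. (The number $|w|+1-C(w)$ is the "indicator" of the classical theory [B].) Counting occurrences by their starting positions, and using $\varepsilon_0=1$, we find
$$\mathrm{Ex}[C(W_0)]=\sum_{1\le j\le n}(1-\varepsilon_j)=n+1-(\varepsilon_0+\cdots+\varepsilon_n).\tag{3.1}$$

Let $V=\xi_1\cdots\xi_{n+1}$. Then $C(V)-C(W_0)$ is $1$ if $V$ has a suffix in $X$, and $0$ otherwise. Similarly, $C(V)-C(W_1)$ is $1$ if $V$ has a prefix in $X$, and $0$ otherwise. Thus $C(W_1)-C(W_0)$ is at most $1$, and it can be positive only if $V$ has no prefix in $X$.

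Let $A_k$ be the set of words $w$ of length $n$ with $C(w)\ge k$, and let $\alpha_k$ be its density. The preceding observation, followed by (2.1) and (2.3), gives
$$\varepsilon_{n+1}\ge\sum_{1\le k\le n}\Pr[C(W_0)<k\le C(W_1)]=\sum_{1\le k\le n}\partial(A_k)\ge\psi_n\Bigl(\sum_{1\le k\le n}\alpha_k\Bigr).$$
The last sum is $\mathrm{Ex}[C(W_0)]$. Since $\psi_n$ is even and has period $1$, (3.1) now yields (1.3).

## 4. Reversible Run-Length Encoding

Define $\mu$ by $(1-p)^\mu=1/2$, and write
$$\mu=2^l(1+\theta),$$
with $l$ an integer and $0\le\theta<1$. Set
$$a=\frac{1-\theta}{1+\theta},\qquad E_0=l+1+2^{1-a},\qquad\Lambda=\frac{2^{2-a}\log2}{1+\theta}.$$
Then $\Lambda=4xe^{-x}$ for $x=(1+a)\log2=2(\log2)/(1+\theta)$, so $2\log2\le\Lambda\le4/e$. Substitution shows that
$$E_0=\log_2\mu+2+f(\log_2\mu),\qquad\Lambda\psi(\theta)=g(\log_2\mu).$$
We have $\log_2\mu=z+O(p)$ and $l=z+O(1)$, and the functions $f$ and $g$ are Lipschitz. It will therefore suffice for (1.2) to prove
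$$F(p)=E_0+\frac{\Lambda\psi(\theta)}l+O\left(\frac{\log l}{l^2}\right).\tag{4.1}$$
We take $l$ large. All implied constants in this section are absolute.

We begin with the upper bound. By (2.2), there is a set $A\subseteq\{0,1\}^l$ of density $\alpha=1-\theta+\delta$, where $\delta=O(1/l)$, with
$$\partial(A)\le\frac{\psi(\theta)}l+O\left(\frac{\log l}{l^2}\right).$$
Let $Y$ consist of the words of $A$, together with the words of length $l+1$ that have neither a prefix nor a suffix in $A$. Then $Y$ is fix-free, and its cardinality is
$$m=2^l\alpha+2^{l+1}\bigl(1-\alpha-\partial(A)\bigr)=2^l\bigl(1+\theta-\delta-2\partial(A)\bigr).$$

Write $K=Sm+R$ with $0\le R<m$. As in [W], encode $S$ by the word of length $S+1$ in the fix-free set $\{0,11,101,1001,\ldots\}$. Follow this by the word of $Y$ numbered $R$, the shorter words being numbered first. The product of two prefix-free codes is prefix-free, and likewise for suffixes, so the resulting code is fix-free.

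Its length always exceeds $l$. For $s\ge0$, its length exceeds $l+1+s$ exactly when $K\ge|A|+sm$. Since $\Pr[K\ge k]=2^{-k/\mu}$, the expected length is
$$l+1+\frac{2^{-u}}{1-2^{-v}},$$
where
$$u=\frac{|A|}{\mu}=a+\frac{\delta}{1+\theta},\qquad v=\frac m\mu=1-\frac{\delta+2\partial(A)}{1+\theta}.$$
At $(u,v)=(a,1)$ this expression equals $E_0$, and both of its partial derivatives equal $-2^{1-a}\log2$. The terms linear in $\delta$ therefore cancel, and the expected length is
$$E_0+\Lambda\,\partial(A)+O(1/l^2).$$
This proves the upper bound in (4.1).

For the lower bound, consider any fix-free code for $K$, with expected length $E$. We shall separate its excess over $E_0$ into the cost of unused Kraft sum and the cost of departing from the ideal numbers of codewords. Inequality (1.3) will then bound the total of these costs from below.

Set $M=\lceil4\log_2l\rceil$ and $n=l+M$. Discard the codewords of length at most $l-M$, of which there are at most $2^{l-M}$ by Kraft's inequality. Let $X$ be the remaining set, let $N_j$ be the number of its words of length at most $j$, and put $u_j=N_j/\mu$.

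In the original code, at most $N_j+2^{l-M}$ values of $K$ have codewords of length at most $j$. The probability that the length exceeds $j$ is thus at least $2^{-u_j-2^{-M}}\ge2^{-u_j}-2^{-M}$. Summing over $j$ gives
$$E\ge\sum_{0\le j\le n}2^{-u_j}-O(l^{-3}).\tag{4.2}$$

Define
$$c_j=\mu2^{-j-1},\qquad u_j^*=\max(0,\,j-l-1+a),\qquad d_j=u_j-u_j^*.$$
For $j\le l$ we have $u_j^*=0$. For $j=l+1+s$ with $s\ge0$, we have $u_j^*=s+a$ and $c_j=(1+\theta)2^{-s-2}$. Hence
$$\sum_{j\ge0}2^{-u_j^*}=E_0,\qquad\sum_{j\ge0}c_ju_j^*=1,\qquad\sum_{j\ge0}(j-l)c_ju_j^*=3+\theta.\tag{4.3}$$
In each of these sums, the terms with $j>n$ contribute $O(M^22^{-M})=O(l^{-3})$. Now put
$$\eta=1-\sum_{0\le j\le n}c_ju_j,\qquad Q_j=2^{-u_j}-2^{-u_j^*}+\Lambda c_jd_j,\qquad Q=\sum_{0\le j\le n}Q_j.$$
Then (4.2) and (4.3) give
$$E\ge E_0+\Lambda\eta+Q-O(l^{-3}).\tag{4.4}$$

To estimate the $Q_j$, we use $\Lambda c_j=2^{l+1-a-j}\log2$. For $j>l$ this equals $2^{-u_j^*}\log2$, and so
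$$Q_j=2^{-u_j^*}\bigl(2^{-d_j}-1+d_j\log2\bigr)\ge\gamma\,c_j\min(d_j^2,|d_j|)$$
for an absolute constant $\gamma>0$. For $j\le l$ we have $d_j=u_j\ge0$ and $Q_j\ge(\Lambda c_j-\log2)d_j$. Since $a\le1$, this gives $Q_l\ge0$, and $Q_j\ge\Lambda c_jd_j/2$ for $j<l$.

Thus every $Q_j$ is nonnegative. Moreover,
$$\sum_{0\le j\le n}|j-l|\,c_j|d_j|=O\bigl(MQ+\sqrt Q\bigr).\tag{4.5}$$
Indeed, $d_j=0$ for $j\le l-M$, so only terms with $0<|j-l|\le M$ contribute. Those with $j<l$ or $|d_j|>1$ contribute $O(MQ)$. The others contribute $O(\sqrt Q)$ by the Cauchy–Schwarz inequality, because $\sum_{j>l}(j-l)^2c_j=O(1)$.

We next express the quantities in (1.3) for the code $X$ in these terms. Summation by parts gives
$$1-\varepsilon_j=\sum_{0\le i<j}c_iu_i+2c_ju_j.$$
Taking $j=n+1$ shows that $\eta\ge\varepsilon_{n+1}\ge0$. Summing over $0\le j\le n$, and then using (4.3) and (4.5), we obtain
$$\begin{aligned}
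\varepsilon_0+\cdots+\varepsilon_n
&=n+1-\sum_{0\le j\le n}(n+2-j)c_ju_j\\
&=l-1+(M+2)\eta+\sum_{0\le j\le n}(j-l)c_ju_j\\
&=l+2+\theta+O\bigl(M(\eta+Q)+\sqrt Q+l^{-3}\bigr).
\end{aligned}\tag{4.6}$$

If $\eta+Q\ge1/l$, the lower bound in (4.1) follows at once from (4.4), because $\Lambda>1>\Lambda\psi(\theta)$. Otherwise (1.3), (2.4) and (4.6) give
$$\eta\ge\frac{\psi(\theta)}l-O\left(\frac M{l^2}+\frac{\sqrt Q}l\right).$$
Inserting this in (4.4), we find that for an absolute constant $B$,
$$E\ge E_0+\frac{\Lambda\psi(\theta)}l+\left(Q-\frac{B\sqrt Q}l\right)-O\left(\frac M{l^2}\right).$$
Since $Q-B\sqrt Q/l\ge-B^2/(4l^2)$, this completes the proof of (4.1), and hence of (1.2).

We can now check the numerical statements of Section 1. As functions of $\theta$, the factors of $\Lambda\psi(\theta)$ satisfy
$$\left|\frac{\Lambda'}{\Lambda}\right|=\frac{|x-1|}{1+\theta}<0.39,\qquad\left|\frac{\psi'}{\psi}\right|\ge\frac{2(1-\log2)}{\log2}>0.88$$
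for $0<\theta<1$ with $\theta\ne1/2$. The product therefore rises and falls with $\psi$. Its maximum is at $\theta=1/2$, where it equals $2^{5/3}(\log2)^2/3$.

The code of [W] with modulus $2^k$ has expected length $k+1/(1-s_k)$, where $s_k=(1-p)^{2^k}$. Increasing $k$ by $1$ adds $1-s_k/(1-s_k^2)$, a quantity that increases with $k$. Choose $p$ so that $s_l=(\sqrt5-1)/2$. This quantity then vanishes at $k=l$, so the least expected length among these codes is $l+(3+\sqrt5)/2$. This exceeds $E_0=l+1+4s_l^2$ by $(5\sqrt5-11)/2=0.0901\ldots$.

## 5. Other Length Distributions

We turn to (1.4). By translating $I$ and $l$, we may assume that $0\le\theta<1$. Let $J$ be the largest absolute value of an element of $I$.

Suppose that $X_l$ is as described in Section 1 and has Kraft sum $1-\varepsilon$, so that $\varepsilon=o(1)$. Take $n=l+J$. Then $\varepsilon_{n+1}=\varepsilon$, and
$$\varepsilon_0+\cdots+\varepsilon_n=\sum_{w\in X_l}|w|2^{-|w|}+(n+1)\varepsilon=l+\theta+o(1).$$
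Thus (1.4) follows from (1.3) and (2.4).

To attain equality, we shall construct a partial injection $j\mapsto j+c(j)$ of the integers, determined locally by a two-sided sequence of bits. The codewords will have lengths $l+c(j)$. Locality will make the code prefix-free, and injectivity will make it suffix-free.

If $\nu$ is concentrated at one point, we simply take all words of one length. Otherwise its support meets both the positive and the nonpositive integers. Then $I$ contains $0$ and $1$, and
$$\Gamma=\sum_{a\ge1}(a-\theta)\nu_a=\sum_{b\ge0}(b+\theta)\nu_{-b}>0.$$
For integers $a\ge1$ and $b\ge0$, and for $0\le t\le1$, let $\lambda_t^{a,b}$ be the distribution with mass $(b+t)/(a+b)$ at $a$ and mass $(a-t)/(a+b)$ at $-b$. Put $w_{a,b}=(a+b)\nu_a\nu_{-b}/\Gamma$. Comparing masses at each point shows that
$$\nu=\sum_{a,b}w_{a,b}\,\lambda_\theta^{a,b}=\sum_{a,b}w_{a,b}\bigl((1-\theta)\lambda_0^{a,b}+\theta\lambda_1^{a,b}\bigr).\tag{5.1}$$
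In particular, the weights $w_{a,b}$ sum to $1$.

Now let $t\in\{0,1\}$. In an interval of $a+b$ integers, move the first $b+t$ points up by $a$, and move the others down by $b$. This maps the interval bijectively onto its translate by $t$, and the displacements have distribution $\lambda_t^{a,b}$.

Fix $\delta>0$. Place such intervals end to end, so that those of type $(a,b)$ occupy a fraction close to $w_{a,b}$ of the total length, using only types of positive weight. By (5.1), we obtain an integer $T$ and bijections
$$\pi_t:\{0,\ldots,T-1\}\to\{t,\ldots,T-1+t\}\qquad(t=0,1)$$
with the following property. Their displacement distributions $\lambda_0$ and $\lambda_1$ are supported in $I$, and $(1-\theta)\lambda_0+\theta\lambda_1$ differs from $\nu$ by at most $\delta$ at each point.

Next we cover most of the integers with blocks of length $T$, by the usual construction of a Rokhlin tower. Let $(\xi_j)_{j\in\mathbf Z}$ be independent unbiased bits, and call $j$ a *mark* if $\xi_j=\cdots=\xi_{j+r-1}=0$. For each mark $j$ and each $0\le i<R$, declare $[j+iT,\,j+(i+1)T)$ a *block* if no mark lies strictly between $j$ and $j+(i+1)T$.

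The blocks are disjoint. The point $0$ lies in a block whenever there is a mark in $(-RT,0]$ and none in $(0,T)$. Choosing first $r$ and then $R$ large, we make this happen with probability at least $1-\delta$. The blocks and the remaining single points partition the integers into *pieces*. The piece containing $j$ is determined by the bits within a fixed distance of $j$.

Set $n=l-2(T+J+2)$, and take $A\subseteq\{0,1\}^n$ from (2.2) with $\alpha=\theta$. Let $\chi(j)$ be $1$ if the $n$ bits starting at $j-\lfloor n/2\rfloor$ form a word of $A$, and $0$ otherwise. The *phase* of a piece is the value of $\chi$ at its first point. Map each piece of phase $t$ onto its translate by $t$, using a translate of $\pi_t$ if the piece is a block. Let $c(j)\in I$ be the displacement of $j$.

Two images meet only when a piece of phase $1$ is immediately followed by a piece of phase $0$, and then they meet in a single point. In that case, declare $c$ undefined at the preimage of this point in the first piece. The map $j\mapsto j+c(j)$ is now injective on its domain, for every sequence $\xi$.

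Each deletion requires $\chi$ to step from $1$ to $0$ between the first points of the two pieces, and different deletions use different steps. Counting over a long interval and taking expectations, we obtain
$$\Pr[c(0)\text{ is undefined}]\le\partial(A)\le\frac{\psi(\theta)+o(1)}l.\tag{5.2}$$
The phase of the piece containing $0$ differs from $\chi(0)$ with probability at most $2T\partial(A)=o(1)$. Thus $0$ lies in a block of phase $1$ with probability $\theta+O(\delta)+o(1)$, and in a block of phase $0$ with probability $1-\theta+O(\delta)+o(1)$. Counting over a long interval again gives
$$\Pr[c(0)=i]=\nu_i+O(\delta)+o(1),\tag{5.3}$$
with an absolute constant in $O(\delta)$.

For large $l$, a fixed rule applied to the bits within distance $n/2+T=l/2-J-2$ of $j$ determines whether $c(j)$ is defined, and if so its value. Let $H=\lfloor l/2\rfloor$. When $c(j)$ is defined, associate with $j$ the word formed by the $l+c(j)$ bits starting at position $j-H$. Let $X_l$ be the set of all words that arise in this way from any sequence $\xi$.

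Each such word has at least $l-J$ bits, and its first $l-J$ bits include all those that determine $c(j)$. Consequently, whenever a word $w\in X_l$ occurs in a sequence $\xi$ starting at position $j-H$, the value $c(j)$ is defined and $|w|=l+c(j)$.

Two codewords that start at the same position are therefore equal. Two codewords that start at $j-H$ and $j'-H$ and end at the same position satisfy $j+c(j)=j'+c(j')$. Then $j=j'$ by injectivity, and again they are equal. Hence $X_l$ is fix-free.

The words of length $l+i$ contribute exactly $\Pr[c(0)=i]$ to the Kraft sum of $X_l$. Letting $\delta$ tend to $0$ sufficiently slowly as $l\to\infty$, we see from (5.2) and (5.3) that these codes have the prescribed limiting distribution and attain equality in (1.4).

## 6. References

[A] R. Ahlswede, B. Balkenhol and L. Khachatrian, "Some Properties of Fix-Free Codes", *Proc. First INTAS International Seminar on Coding Theory and Combinatorics*, (1996) 20–33.

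[B] J. Berstel, D. Perrin and C. Reutenauer, *Codes and Automata*, Cambridge University Press, 2010.

[F] R. Feldmann, B. Monien, P. Mysliwietz and S. Tschöke, "A Better Upper Bound on the Bisection Width of de Bruijn Networks", *Proc. STACS 97, Lecture Notes in Computer Science*, 1200 (1997) 511–522.

[G1] R. G. Gallager and D. C. Van Voorhis, "Optimal Source Codes for Geometrically Distributed Integer Alphabets", *IEEE Trans. Information Theory*, 21:2 (1975) 228–230.

[G2] A. Gandolfi, M. Keane and V. de Valk, "Extremal Two-Correlations of Two-Valued Stationary One-Dependent Processes", *Probability Theory and Related Fields*, 80 (1989) 475–480.

[G3] W. Gao and Z. Shan, "The 3/4 Conjecture for q-Ary Fix-Free Codes With at Most Three Distinct Codeword Lengths", arXiv:2609.18237 (2026).

[G4] E. N. Gilbert and E. F. Moore, "Variable-Length Binary Encodings", *Bell System Technical J.*, 38 (1959) 933–967.

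[G5] S. W. Golomb, "Run-Length Encodings", *IEEE Trans. Information Theory*, 12:3 (1966) 399–401.

[S1] M. P. Schützenberger, "On a Special Class of Recurrent Events", *Ann. Mathematical Statistics*, 32 (1961) 1201–1213.

[S2] J. B. Shearer, "On a Problem of Spencer", *Combinatorica*, 5 (1985) 241–245.

[T] Y. Takishima, M. Wada and H. Murakami, "Reversible Variable Length Codes", *IEEE Trans. Communications*, 43 (1995) 158–162.

[W] J. Wen and J. D. Villasenor, "A Class of Reversible Variable Length Codes for Robust Image and Video Coding", *Proc. IEEE International Conference on Image Processing*, 2 (1997) 65–68.

[Y] S. Yekhanin, "Improved Upper Bound for the Redundancy of Fix-Free Codes", *IEEE Trans. Information Theory*, 50:11 (2004) 2815–2818.

[Z] N. Zaman and N. Pippenger, "Asymptotic Analysis of Run-Length Encoding", arXiv:1504.04070 (2015).
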